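\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\mob}{\operatorname{mb}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{How Special Are the Rayleigh and Exponential Distributions in Energy Efficient Sampling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We consider periodic sampling for a random event, where every sample and every unit of waiting time costs energy. The energy penalty is known to be convex in the sampling interval when the time to event $\cT$ is exponential or Rayleigh, and offsetting the first sample is known to be useless when it is exponential. We ask how far the distribution can move before these facts fail. For any positive $\cT$ of finite mean, we prove that the penalty is convex at every sample price if and only if $2(s-1)\zeta(s)\E[\cT^s]$ is the moment function of a positive random variable. Weibull and gamma distributions have this property exactly when their shape is at most two. Lognormal distributions, and those with a positive minimum time, never have it. The Rayleigh distribution loses it under every modification that leaves it unchanged near the origin. We then allow the offset to be shorter or longer than the interval. Among infinitely differentiable densities with suitably integrable derivatives, the exponential is the only one for which the saving at a small price $c$ is at most $e^{-\eta/\sqrt c}$ for some $\eta>0$. The power $1/2$ is sharp. No finite number of derivatives suffices: for each $k$, we construct a non-exponential $C^k$ density for which the saving is exactly zero at all small prices.
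\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}
\IEEEPARstart{E}{dge} applications such as wearable cognitive assistance and remote fault detection spend much of their time waiting for something to happen. A terminal sends samples to a server until one of them reveals that a task has finished or a fault has occurred. Frequent samples waste communication energy, while rare samples leave the device idling after the event. The right balance depends on the distribution of the \emph{time to event} (TTE).

Moothedath, Champati and Gross \cite{MCG} analysed this balance for exponential and Rayleigh TTEs. They proved that the energy penalty of periodic sampling is convex in both cases, and that an initial offset saves nothing in the exponential case. A real TTE follows neither distribution exactly. In this paper, we ask which other distributions share these two properties, and in particular whether the properties survive a small change of the distribution.

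\subsection{Related Works}
In reliability theory, the same cost appears in the checking problem of Barlow, Hunter and Proschan \cite{BHP}, where periodic checking is optimal for an exponential lifetime. Approximate schedules for Weibull and gamma lifetimes are compared in \cite{KO}. In edge computing, the model of \cite{MCG} is extended to aperiodic sampling in \cite{Aper} and combined with measured human timings in \cite{Olguin}. These works compute a schedule for a given distribution. We go in the opposite direction, from a property of the penalty to the distributions that have it.

The mean of a rounded random variable is studied by Fourier methods in \cite{Janson}, and the monotonicity of Riemann sums is studied in \cite{SzT}. The link between such sums and the Riemann zeta function $\zeta$ is M\"untz's formula \cite[\S2.11]{Titch}. Biane, Pitman and Yor \cite{BPY} survey the probability distribution whose moments are given by Riemann's $\xi$ function. As we shall see, the Rayleigh convexity result of \cite{MCG} amounts to the positivity of its density, which \cite{BPY} attributes to Chung and Newman. Finally, the exponential distribution has been characterised by the geometric distribution of its discretisations \cite{Bosch}. A useless offset gives much less information, namely one scalar equation for each small sampling interval.

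\subsection{Contributions}
To our knowledge, neither converse question has been settled before. The introduction of \cite{MCG} does state that an offset helps for non-exponential TTEs, but the evidence given there is numerical and concerns the Rayleigh case. Our results are the following.
\begin{itemize}
\item We characterise the TTEs of finite mean whose penalty is convex at every sample price (Proposition~\ref{p:crit}). Because $\zeta(-2)=0$, each of them has $\E[\cT^{-2}]=\infty$ (Proposition~\ref{p:nec}). This gives the exact threshold, shape two, in the Weibull, gamma and log-logistic families (Proposition~\ref{p:fam}).
\item We show that no other distribution with this property agrees with a Rayleigh distribution to all orders at the origin (Proposition~\ref{p:ray}). Thus a time-out, however late, destroys the property.
\item With the constraint of \cite{MCG} that the offset is at least the interval, we show that it is useless for every mixture of exponentials (Lemma~\ref{l:mix}). Without the constraint, we prove that it helps at arbitrarily small prices for every smooth non-exponential TTE, with a lower bound on the saving (Proposition~\ref{p:exp}). The power in this bound and the need for infinitely many derivatives are both sharp (Proposition~\ref{p:sharp}).
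\end{itemize}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:convex} and~\ref{sec:offset} treat convexity and the offset, respectively. Section~\ref{sec:num} gives two numerical examples, and Section~\ref{sec:end} concludes.

\section{System Model and Problem Statement}\label{sec:model}
The TTE $\cT$ is a positive random variable with CDF $F$, CCDF $\bar F=1-F$ and finite mean $\mu$. We write $f$ for its density, if there is one, and $M(s)=\E[\cT^s]$. Samples are taken at the times $\delta+kT$, $k=0,1,\dots$, until the event has occurred. Here $T>0$ is the sampling interval and $\delta>0$ is the offset.

Let $\mathcal S$ be the number of samples, and let $\mathcal W=\delta+(\mathcal S-1)T-\cT$ be the wait. The energy penalty of \cite{MCG} is $\alpha\E[\mathcal S]+\beta\E[\mathcal W]$. We divide it by $\beta$ and call $c=\alpha/\beta$ the \emph{price} of a sample. Since $\E[\mathcal S]=1+\sum_{k\ge0}\bar F(\delta+kT)$, the penalty becomes
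\begin{equation}\label{e:pen}
\cE_c(T,\delta)=c+\delta-\mu+(c+T)\sum_{k\ge0}\bar F(\delta+kT).
\end{equation}
For periodic sampling, $\delta=T$, we drop the second argument and write
\begin{equation}\label{e:per}
\cE_c(T)=cN(T)+w(T),\qquad N(T)=\sum_{k\ge0}\bar F(kT),\qquad w(T)=TN(T)-\mu .
\end{equation}
Thus $N$ is the expected number of samples and $w$ is the expected wait.

\subsection{Problem Statement}
As in \cite{MCG}, problem $\hat{\mathcal P}$ is to minimise $\cE_c(T)$, and problem $\mathcal P$ is to minimise $\cE_c(T,\delta)$. We say that $\cT$ is of \emph{convex type} if $\cE_c(T)$ is convex on $(0,\infty)$ for every $c>0$. The \emph{saving} due to the offset is
\[
\Delta(c)=\inf_{T>0}\cE_c(T)-\inf_{T,\delta>0}\cE_c(T,\delta)\ \ge 0 .
\]
Unlike \cite{MCG}, we do not require $\delta\ge T$; Lemma~\ref{l:mix} explains why. We want to know which TTEs are of convex type, and which have no saving.

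The first question needs no regularity. For the second, we call $\cT$ \emph{$k$-regular} if $f\in C^k[0,\infty)$ and $(1+t^2)f^{(j)}$ is integrable for $0\le j\le k$. We call it \emph{smooth} if it is $k$-regular for all $k$. Exponential, Rayleigh, phase-type and lognormal TTEs are smooth.

\section{Convexity of the Problem $\hat{\mathcal P}$}\label{sec:convex}
We first derive a criterion for a general distribution and then apply it to particular ones.

\subsection{General TTE Distribution}
\begin{lemma}\label{l:wait}
$\cT$ is of convex type if and only if $w$ is convex. In that case $V\cT$ is also of convex type, for every independent positive $V$ of finite mean.
\end{lemma}
\begin{proof}
Necessity follows by letting $c\to0$. If $w$ is convex, then $N$ is continuous, and $TN''=w''-2N'\ge0$ in the sense of distributions, because $N$ is non-increasing. Hence $N$ and $cN+w$ are convex. The expected wait for $V\cT$ is $\E[Vw(T/V)]$, which is convex when $w$ is.
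\end{proof}

\begin{prop}\label{p:crit}
$\cT$ is of convex type if and only if there is a positive random variable $Y$ with
\begin{equation}\label{e:crit}
\E[Y^s]=2(s-1)\zeta(s)M(s),\qquad 0<\re s<1 .
\end{equation}
In that case $w(T)=T-\tfrac12\E[\min(T,Y)]$ and $\E[Y]=2\mu$.
\end{prop}
\begin{proof}
Put $D(T)=2(T-w(T))=2T\,\E[1-\lceil\cT/T\rceil+\cT/T]$. Then $0\le D(T)\le2T$. Also $D(T)\to2\mu$ as $T\to\infty$, since $T(N(T)-1)\le\E[\cT;\cT>T]$.

Let $\{x\}$ denote the fractional part. For $0<\re s<1$ we have $\int_0^\infty\{x\}x^{-s-1}\dif x=-\zeta(s)/s$ \cite[\S2.1]{Titch}. The substitution $x=\cT/T$ gives the first of the identities
\begin{equation}\label{e:mellin}
\int_0^\infty D(T)T^{s-2}\dif T=-\frac{2\zeta(s)M(s)}{s},\qquad
\int_0^\infty \min(T,y)T^{s-2}\dif T=\frac{y^s}{s(1-s)},
\end{equation}
and the second is elementary.

Suppose that $w$ is convex. Then $D$ is concave, non-negative and bounded, with $D(T)\le 2T$. Therefore $D(T)=\int\min(T,y)\,\nu(\mathrm dy)$ for a finite measure $\nu$ on $(0,\infty)$, whose first moment is $2\mu$. By \eqref{e:mellin}, $\int y^s\nu(\mathrm dy)=2(s-1)\zeta(s)M(s)$. Letting $s\downarrow0$ and using $\zeta(0)=-1/2$ shows that $\nu$ has mass one. We take $Y$ with distribution $\nu$.

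Conversely, \eqref{e:crit} and \eqref{e:mellin} show that $D(T)$ and $\E[\min(T,Y)]$ have the same Mellin transform. They agree almost everywhere, hence everywhere by right continuity. So $D$ is concave and $w$ is convex.
\end{proof}

We will use Landau's theorem: the Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Ch.~II, \S5]{Widder}. Applied separately on $\{Y<1\}$ and $\{Y\ge1\}$, it has the following consequence.
\begin{quote}
(L) If the right side of \eqref{e:crit} extends analytically to a wider vertical strip, then $\E[Y^s]$ exists and equals the extension throughout that strip.
\end{quote}

\begin{prop}\label{p:nec}
If $\cT$ is of convex type, then $\E[\cT^{-2}]=\infty$ and $\E[\cT^2]\ge12\mu^2/\pi^2$.
\end{prop}
\begin{proof}
Suppose that $M(-2)<\infty$. By (L), \eqref{e:crit} holds for $-2<s<0$, and Jensen's inequality gives
\[
2(s-1)\zeta(s)M(s)\ge(2\mu)^s .
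\]
As $s\downarrow-2$ the left side tends to zero, since $\zeta(-2)=0$. This is a contradiction. If $M(2)<\infty$, the same inequality holds for $1<s<2$. We let $s\uparrow2$ and use $\zeta(2)=\pi^2/6$.
\end{proof}

Hence a lognormal TTE is never of convex type, whatever its variance. Neither is a TTE with a positive minimum time, or one whose coefficient of variation is below $\sqrt{12/\pi^2-1}\approx0.46$. The Rayleigh distribution has coefficient of variation about $0.52$, and its moment $\E[\cT^{-2}]$ diverges only logarithmically.

\subsection{Rayleigh Distributed TTE}
By scaling we may take $\bar F_R(t)=e^{-\pi t^2}$, for which $M_R(s)=\pi^{-s/2}\Gamma(1+s/2)$. We recall the convexity argument of \cite{MCG}. The Poisson sum formula gives $w(T)=T/2+\sum_{k\ge1}e^{-\pi k^2/T^2}$. Differentiating \eqref{e:per} and this expression,
\begin{equation}\label{e:theta}
w''(T)=\sum_{k\ge1}2\pi k^2T\,(2\pi k^2T^2-3)\,e^{-\pi k^2T^2}
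=\sum_{k\ge1}\frac{2\pi k^2}{T^4}\Big(\frac{2\pi k^2}{T^2}-3\Big)e^{-\pi k^2/T^2}.
\end{equation}
The first series is positive for $T\ge1$ and the second for $T\le1$. The variable $Y_R$ of Proposition~\ref{p:crit} therefore exists, and
\[
\E[Y_R^s]=s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s)=2\xi(s).
\]
Here $\xi$ is Riemann's entire function, which satisfies $\xi(s)=\xi(1-s)$. By \cite[(4), (5)]{BPY}, $Y_R$ is distributed as $\sqrt{2/\pi}$ times the range of a Brownian bridge.

The next proof follows the classical argument that an analytic characteristic function is determined by its derivatives at the origin.

\begin{prop}\label{p:ray}
Let $\cT$ be of convex type. If $F(t)-F_R(t)=O(t^n)$ as $t\downarrow0$ for every $n$, then $F=F_R$. Agreement to any fixed order does not suffice.
\end{prop}
\begin{proof}
The function $M(s)-M_R(s)=s\int_0^\infty t^{s-1}(F_R-F)\dif t$ extends analytically to $\re s<1$. By (L),
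\begin{equation}\label{e:diff}
\E[Y^s]=2\xi(s)+2(s-1)\zeta(s)(M-M_R)(s),\qquad \re s<1 .
\end{equation}
The last term vanishes at $s=-2j$ for every integer $j\ge1$. Hence $Y^{-2}$ and $Y_R^{-2}$ have the same moments $2\xi(-2j)=2\xi(2j+1)$. These are at most $C^jj!$, so both moment generating functions are finite and equal near zero. Thus $Y$ and $Y_R$ have the same distribution. Now \eqref{e:diff} gives $M=M_R$ on $0<\re s<1$, and so $F=F_R$.

For the last claim, take $n\ge1$ and
\[
\bar F(t)=e^{-\pi t^2}+\epsilon\, e^{-\pi t^2/2}\big(1-e^{-\pi t^2}\big)^{2n}.
\]
The added term is $O(t^{4n})$ at the origin and decreases for large $t$, so $\bar F$ is a CCDF for small $\epsilon>0$. That term is a finite combination of functions $e^{-\pi\lambda t^2}$, in which the smallest and the largest $\lambda$ have positive coefficients. By \eqref{e:theta}, these two dominate its contribution to $w''$ as $T\to\infty$ and $T\to0$, respectively. The contribution is therefore positive outside a compact interval that does not depend on $\epsilon$. On that interval the Rayleigh term dominates when $\epsilon$ is small.
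\end{proof}

For example, if $\cT$ is Rayleigh, then $\min(\cT,t_{\max})$ is not of convex type for any $t_{\max}$. Nor is any distribution obtained by changing the Rayleigh density on a compact subset of $(0,\infty)$, however small and smooth the change.

\subsection{Other TTE Distributions}
\begin{prop}\label{p:fam}
\begin{enumerate}
\item A Weibull, gamma or finite-mean log-logistic TTE is of convex type if and only if its shape parameter is at most $2$.
\item A finite sum of independent gamma variables with arbitrary scales is of convex type if and only if the sum of the shapes is at most $2$.
\item A TTE with $f\in C^3(0,\infty)$, $f'\le0$, $f''\ge0$ and $f'''\le0$ is of convex type. The condition on $f'''$ cannot be dropped.
\end{enumerate}
\end{prop}
\begin{proof}
In 1) and 2), a shape or total shape above $2$ gives $\E[\cT^{-2}]<\infty$, and Proposition~\ref{p:nec} applies.

If $\bar F(\sqrt t)$ is completely monotone, then by Bernstein's theorem $\cT$ is a scale mixture of Rayleigh variables, and Lemma~\ref{l:wait} applies. This covers $\bar F(t)=e^{-t^p}$ and $\bar F(t)=1/(1+t^p)$ for $p\le2$. It also covers the gamma distribution of shape $2$, since $(1+\sqrt t)e^{-\sqrt t}$ has derivative $-e^{-\sqrt t}/2$. A gamma variable of smaller shape is a gamma variable of shape $2$ times an independent beta variable. For independent unit-scale gamma variables $X_i$, the ratio $\sum\lambda_iX_i/\sum X_i$ is independent of $\sum X_i$. Lemma~\ref{l:wait} now gives 1) and 2).

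In 3), three integrations give Williamson's representation $f(t)=-\frac12\int_t^\infty(y-t)^2f'''(y)\dif y$ \cite{Will}. So $\cT$ is a scale mixture of the distribution with $\bar F(t)=(1-t)^3$ on $[0,1]$, and it suffices to treat that distribution. For $n\ge0$ and $1/(n+1)\le T\le1/n$, put $q(T)=(1-nT)((n+1)T-1)\ge0$. Summing $4Tx^3=x^2(x+T)^2-x^2(x-T)^2$ over $x=1-kT$, $0\le k\le n$, gives
\[
4TN(T)=(1+T)^2-q(T)^2 .
\]
As $q$ vanishes at the break points, $w$ is $C^1$. From $q'^2=1-4n(n+1)q$ and $q''=-2n(n+1)$ we get $w''=3n(n+1)q\ge0$.

For $\bar F(t)=(1-t)^2$ on $[0,1]$, on the other hand, $w''=6T-4<0$ on $(1/2,2/3)$. Multiplying this TTE by an independent factor with a $C^\infty$ density supported close to $1$ gives a $C^\infty$ decreasing convex density whose $w$ is still not convex.
\end{proof}

Thus a task made of independent exponential stages is of convex type exactly when it has at most two stages. By 3), the exponential density stays of convex type under a sufficiently small multiple of any smooth compactly supported change of total mass zero. The two convexity results of \cite{MCG} therefore behave in opposite ways under perturbation.

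\section{The Offset in the Problem $\mathcal P$}\label{sec:offset}
\subsection{General TTE Distribution}
We first show that offsets with $\delta\ge T$ cannot distinguish the exponential distribution from its mixtures.

\begin{lemma}\label{l:mix}
If $\cT$ is a mixture of exponentials and $\delta\ge T$, then $\cE_c(T,\delta)\ge\min\{\cE_c(T),\cE_c(\delta)\}$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the random rate, $J_\lambda(T)=(c+T)/(1-e^{-\lambda T})$ and $d_\lambda=J_\lambda(\delta)-J_\lambda(T)$. By \eqref{e:pen},
\[
\cE_c(T,\delta)=\cE_c(T)+\E[(1-e^{-\lambda\delta})d_\lambda].
\]
The ratio $J_\lambda(\delta)/J_\lambda(T)$ is non-decreasing in $\lambda$, because $x/(e^x-1)$ decreases. So there is $\lambda_0\in[0,\infty]$ with $d_\lambda\le0$ below $\lambda_0$ and $d_\lambda\ge0$ above it. With $\theta=1-e^{-\lambda_0\delta}\in[0,1]$, the expectation is at least $\theta\,\E[d_\lambda]=\theta(\cE_c(\delta)-\cE_c(T))$.
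\end{proof}

From now on $\delta>0$ is free. Its effect is governed by the function
\[
\psi(T)=\log N(T)-\sum_{k\ge1}\frac{\bar F(kT)}{k}.
\]

\begin{lemma}\label{l:psi}
Let $\cT$ be $2$-regular. There is a continuous increasing function $c(T)\sim T^2/(2\mu)$, defined for small $T$, such that $T$ minimises $\cE_{c(T)}(\cdot)$. At $c=c(T)$, the derivative $d=\partial_\delta\cE_c(T,T)$ satisfies
\begin{equation}\label{e:first}
d=-(c+T)\psi'(T),\qquad \Delta(c)\ge\min\{d^2/(2K),\,T|d|/4\},
\end{equation}
where $K$ depends only on $f$.
\end{lemma}
\begin{proof}
If $\phi$ and $\phi'$ are integrable, then
\[
\sum_{k\ge0}\phi(kT)=\frac1T\int_0^\infty\phi+\frac{\phi(0)}2+\int_0^\infty\big(\{t/T\}-\tfrac12\big)\phi'(t)\dif t .
\]
The series converges locally uniformly in $T$, which justifies the differentiations below. The last integral tends to zero with $T$, by the Riemann--Lebesgue lemma. Taking $\phi=(t\bar F)'$ and $\phi=-(t^2f)'$ gives $w'(T)\to1/2$ and $Tw''(T)\to0$.

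Define $c(T)=-w'/N'=T^2w'/(\mu+w-Tw')$. Then $c'(T)\sim T/\mu$, so $c(\cdot)$ increases and $N'<0$ on some interval $(0,T_1]$. Since $\cE_c'=-N'\,(c(\cdot)-c)$, the point $T$ minimises $\cE_{c(T)}$ on this interval. On $[T_1,\infty)$ the penalty is at least $\inf_{[T_1,\infty)}w>0$, while $\cE_{c(T)}(T)\to0$. So the minimum is global for small $T$.

At $c=c(T)$ we have $N'/N=-1/(c+T)$. Hence $d=1-(c+T)\sum_{k\ge1}f(kT)=-(c+T)\psi'(T)$. For all $\delta>0$,
\[
|\partial_\delta^2\cE_c(T,\delta)|\le(c+T)\big(\|f'\|_{L^1}/T+\|f''\|_{L^1}\big)\le K .
\]
Moving $\delta$ downhill from $T$ by $\min\{|d|/K,T/2\}$ gives the bound on $\Delta$.
\end{proof}

\subsection{Exponentially Distributed TTE}
We rescale time so that $\mu=1$ and compare $\cT$ with the unit exponential. Put
\[
u(t)=\bar F(t)-e^{-t},\qquad v(t)=u(t)/t,\qquad z(t)=u(t)-v(t)=(t-1)v(t).
\]
Note that $u(0)=0$ and $\int_0^\infty u=0$. Let $G(T)=T/(1-e^{-T})$, and let
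\[
\sR\phi(T)=T\sum_{k\ge1}\phi(kT)-\int_0^\infty\phi
\]
be the error of a Riemann sum. Then $TN=G+\sR u$ and $\sum_{k\ge1}\bar F(kT)/k=\log(G/T)+\sR v+\int_0^\infty v$. Therefore
\begin{equation}\label{e:psi}
\psi=\log(1+\sR u/G)-\sR v-\int_0^\infty v .
\end{equation}

\begin{lemma}\label{l:flat}
Let $\cT$ be smooth with $\mu=1$. If $\sR v-\log(1+\sR u/G)=O(T^n)$ as $T\downarrow0$ for every $n$, then $u$, $v$ and $z$ vanish to all orders at the origin.
\end{lemma}
\begin{proof}
Both $u$ and $v$ are $C^\infty$ on $[0,\infty)$, and they and all their derivatives are integrable. For such a function, the Euler--Maclaurin formula gives the asymptotic series
\[
\sR\phi(T)\sim-\frac{\phi(0)}{2}T-\sum_{j\ge1}\frac{B_{2j}}{(2j)!}\phi^{(2j-1)}(0)T^{2j},
\]
where the Bernoulli numbers $B_{2j}$ are non-zero. As $u(0)=0$, we have $\sR u=O(T^2)$, and the hypothesis gives $v(0)=0$. So both series contain only even powers.

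Suppose that $\sR u=aT^{2j}+O(T^{2j+2})$ with $a\ne0$ and $j\ge1$. Since $1/G=1-T/2+O(T^2)$, we get
\[
\sR v=aT^{2j}-\tfrac a2T^{2j+1}+O(T^{2j+2}),
\]
which contains an odd power. Hence the series of $\sR u$ is zero, and so is that of $\sR v$. All odd derivatives of $u$ and $v$ thus vanish at $0$. Finally, $u^{(2j)}(0)=2j\,v^{(2j-1)}(0)=0$. So $u$ vanishes to all orders, and then so do $v$ and $z$.
\end{proof}

To pass from the origin to the whole half-line we need two classical tools. The first is the M\"obius inversion of Riemann sums \cite{Wintner}. We extend functions evenly to $\mathbb R$, put $\hat\phi(\omega)=2\int_0^\infty\phi(t)\cos\omega t\dif t$, and write $\mob$ for the M\"obius function. If $\phi(0)=0$ and the extension and its first two derivatives are integrable, then Poisson summation and M\"obius inversion give
\begin{equation}\label{e:mob}
\sR\phi(2\pi/\omega)=\sum_{n\ge1}\hat\phi(n\omega),\qquad
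\hat\phi(\omega)=\sum_{n\ge1}\mob(n)\,\sR\phi\big(2\pi/(n\omega)\big).
\end{equation}
The second is Hardy's inequality. If $y(1)=0$ and $g=y/(t-1)$, then
\begin{equation}\label{e:hardy}
g^{(m)}(t)=\int_0^1\theta^m y^{(m+1)}\big(1+\theta(t-1)\big)\dif\theta,
\qquad\text{so}\qquad
\|g^{(m)}\|_2\le\frac{\|y^{(m+1)}\|_2}{m+1/2}
\end{equation}
by Minkowski's inequality. Here $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$.

\begin{prop}\label{p:exp}
For a smooth TTE, the following are equivalent.
\begin{enumerate}
\item $\cT$ is exponential.
\item $\Delta(c)=0$ for all $c>0$.
\item For some $\eta>0$, $\Delta(c)\le e^{-\eta/\sqrt c}$ for all sufficiently small $c$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $\mu=1$. Let $\kappa(x)=e^x-1-x\ge0$, and let $\tau>0$ solve $\kappa(\tau)=c$, so that $\tau\sim\sqrt{2c}$ as $c\to0$. For the unit exponential, \eqref{e:pen} can be rewritten as
\begin{equation}\label{e:E0}
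\cE^0_c(T,\delta)=c+\tau+\kappa(\tau-\delta)+\frac{e^{-\delta}\kappa(\tau-T)}{1-e^{-T}} .
\end{equation}
The minimum is at $T=\delta=\tau$. This is the known implication from 1) to 2) \cite{BHP,MCG}. Clearly 2) implies 3).

Assume 3). By Lemma~\ref{l:psi}, $\psi'(T)=O(e^{-\eta_1/T})$ for some $\eta_1>0$. We integrate from $0$ and use \eqref{e:psi}, in which $\sR u$ and $\sR v$ tend to zero. This gives
\begin{equation}\label{e:key}
\sR v=\log(1+\sR u/G)+O(e^{-\eta_1/T}).
\end{equation}
By Lemma~\ref{l:flat}, the even extensions of $u$ and $z$ are $C^\infty$, with all derivatives in $L^1\cap L^2$. Since $0\le1-1/G\le T/2$ and $\sR u=O(T^2)$, equation \eqref{e:key} yields
\[
|\sR z(T)|\le T\,|\sR u(T)|+O(e^{-\eta_1/T})
\]
for small $T$. By \eqref{e:mob}, there are $C,\eta_2>0$ such that
\[
|\hat z(\omega)|\le\frac{2\pi}{\omega}\sum_{n,l\ge1}\frac{|\hat u(nl\omega)|}{n}+Ce^{-\eta_2\omega}
\]
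for large $\omega$. As $\hat z$ is bounded, this holds for all $\omega>0$ after enlarging $C$.

Multiply by $\omega^{m+1}$ and take $L^2$ norms. The dilation by $nl$ contributes a factor $(nl)^{-m-1/2}$. With $A=2\pi\zeta(3/2)\zeta(5/2)$, Plancherel's theorem gives
\[
\|z^{(m+1)}\|_2\le A\|u^{(m)}\|_2+B^{m+1}(m+1)!\qquad(m\ge1),
\]
where $B$ does not depend on $m$. Now $u=z+z/(t-1)$, so \eqref{e:hardy} gives
\[
\|u^{(m)}\|_2\le\|z^{(m)}\|_2+\frac{\|z^{(m+1)}\|_2}{m+1/2}.
\]
For $m\ge2A$ the last term can be absorbed, and we obtain
\[
\|z^{(m+1)}\|_2\le2A\|z^{(m)}\|_2+2B^{m+1}(m+1)! .
\]
By induction, $\|z^{(m)}\|_2\le C_1^{m+1}m!$. Since $|z^{(m)}(t)|^2\le2\|z^{(m)}\|_2\|z^{(m+1)}\|_2$, a bound of the same form holds pointwise. So $z$ is real analytic on $[0,\infty)$. It vanishes to all orders at $0$, hence $z=0$. Therefore $u=0$ and $\bar F(t)=e^{-t}$.
\end{proof}

\subsection{Non-exponential TTEs with Little or No Saving}
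With finitely many derivatives, the estimates that gave uniqueness above give existence instead. We solve \eqref{e:key}, without its error term, by a contraction at high frequencies.

\begin{lemma}\label{l:build}
For every sufficiently large $m$ there is an $(m-2)$-regular TTE with $\mu=1$ such that
\begin{itemize}
\item $\psi$ is constant for small $T$;
\item $f(t)\ge a(1+t^2)^{-2}$ for some $a>0$;
\item $u^{(j)}(0)=0$ for $j<m$, and $(1+t^2)u^{(m)}$ is integrable, where $u^{(m)}$ is the weak derivative.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a smooth TTE of mean one whose density $f_0$ is positive, equals $e^{-t}$ near $0$, and is proportional to $t^{-4}$ for large $t$. Let $u_0$ and $z_0$ be its functions $u$ and $z$. Take $m\ge8$. Below, the constants $A_i$ are absolute, while $C_m$ may depend on $m$ and $f_0$.

\emph{The space.} Let $\rho(t)=(1+t^2)^2$ and $|\phi|_j=\|\rho\,\phi^{(j)}\|_2$. For even $\phi$ with $j$ weak derivatives on $\mathbb R$, this is equivalent, with absolute constants, to the norm of $\omega^j\hat\phi$ in the Sobolev space $H^4(\mathbb R)$. Let $\mathcal Y$ be the Banach space of even real functions with $m+1$ weak derivatives on $\mathbb R$ and finite norm
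\[
\|y\|=|y|_{m+1}+m\sum_{j\le m}|y|_j .
\]
Let $\mathcal Y_0$ be the subspace defined by
\[
y^{(j)}(0)=0\quad(j<m),\qquad y(1)=0,\qquad \mathrm{p.v.}\!\int_0^\infty\frac{t\,y(t)}{t-1}\dif t=0 .
\]
These finitely many functionals are bounded by $C_m\sum_{j\le m}|y|_j$. Let $(\ell_i)$ be a basis of their span. Functions with $\hat y\in C_c^\infty$ are dense in $\mathcal Y$, so we can choose such functions $e_i$ dual to the $\ell_i$. Then $\mathsf Py=y-\sum_i\ell_i(y)e_i$ is a projection onto $\mathcal Y_0$ that changes $\hat y$ only on a bounded set.

For $y\in\mathcal Y_0$, put $h=y+y/(t-1)$ on $[0,\infty)$ and extend it evenly. Then $\int_0^\infty h=0$, $h-h/t=y$ for $t>0$, and $h^{(j)}(0)=0$ for $j<m$. We use the formula in \eqref{e:hardy} together with the bound $\rho(t)\le36\,\theta^{-4}\rho(1+\theta(t-1))$. This gives
\begin{equation}\label{e:h}
|h|_m\le|y|_m+\frac{36\,|y|_{m+1}}{m-4}\le\frac{A_1}{m}\|y\| .
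\end{equation}
Also $|h|_j\le C_m\|y\|$ for $j<m$, by \eqref{e:hardy} on $[0,2]$ and the Leibniz rule on $[2,\infty)$.

\emph{The equation.} We seek $u=u_0+h$, for which $z=z_0+y$. For $\|y\|\le1$ and large $\omega$, put $T=2\pi/\omega$ and
\[
r_y(\omega)=\sR(u_0+h)(T),\qquad p_y(\omega)=r_y(\omega)-\log\big(1+r_y(\omega)/G(T)\big)-\sR z_0(T).
\]
By \eqref{e:psi}, $\psi$ is constant for small $T$ provided that $\sR y(2\pi/\omega)=p_y(\omega)$ for large $\omega$.

Write $\|\cdot\|_\Omega$ for the norm of $H^4(\Omega,\infty)$. This space is an algebra, with a constant independent of $\Omega$. Dilation by an integer $n$ increases the norm by a factor of at most $n^4$. Hence, for $j\ge6$ and $|\epsilon_n|\le1$,
\begin{equation}\label{e:dil}
\Big\|\omega^j\sum_{n\ge1}\epsilon_n\phi(n\omega)\Big\|_\Omega\le2\|\omega^j\phi\|_\Omega .
\end{equation}
For $y,\tilde y$ in the unit ball of $\mathcal Y_0$, it follows from \eqref{e:mob}, \eqref{e:h} and \eqref{e:dil} that
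\[
\|\omega^mr_y\|_\Omega\le C_m,\qquad\|\omega^m(r_y-r_{\tilde y})\|_\Omega\le\frac{A_2}m\|y-\tilde y\| .
\]
Next, $\omega(p_y-p_{\tilde y})=b\,(r_y-r_{\tilde y})$, where
\[
b(\omega)=\int_0^1\omega\Big(1-\frac1{G+\theta r_y+(1-\theta)r_{\tilde y}}\Big)\dif\theta .
\]
The function $G=1+\pi/\omega+O(\omega^{-2})$ is analytic in $1/\omega$. By the algebra property, $\|b-\pi\|_\Omega\to0$ as $\Omega\to\infty$, uniformly on the ball. Thus, for large $\Omega$,
\[
\|\omega^{m+1}(p_y-p_{\tilde y})\|_\Omega\le\frac{4A_2}m\|y-\tilde y\| .
\]
The same computation with $y=0$ and with $r_{\tilde y}$ replaced by zero gives
\[
\|\omega^{m+1}p_0\|_\Omega\le8\|\omega^m\hat u_0\|_\Omega+2\|\omega^{m+1}\hat z_0\|_\Omega .
\]
This tends to zero as $\Omega\to\infty$, because $|u_0|_m$ and $|z_0|_{m+1}$ are finite.

\emph{The fixed point.} Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\mathsf Ky\in\mathcal Y$ by
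\[
\widehat{\mathsf Ky}(\omega)=\chi(|\omega|-\Omega)\sum_{n\ge1}\mob(n)\,p_y(n|\omega|).
\]
By \eqref{e:dil}, $|\mathsf Ky-\mathsf K\tilde y|_{m+1}\le A_3\|y-\tilde y\|/m$, and $|\mathsf K0|_{m+1}\to0$ as $\Omega\to\infty$. If $\hat\phi$ vanishes on $[-\Omega,\Omega]$, then $\sum_{j\le m}|\phi|_j\le C_m|\phi|_{m+1}/\Omega$. So $\|\mathsf P\phi\|\le2|\phi|_{m+1}$ for large $\Omega$.

Choose $m\ge4A_3$, and then $\Omega$ large. The map $\mathsf{PK}$ sends the unit ball of $\mathcal Y_0$ into itself with Lipschitz constant $1/2$. Its fixed point $y$ tends to zero as $\Omega\to\infty$. For large $\omega$ we have $\hat y=\widehat{\mathsf Ky}$, so \eqref{e:mob} gives $\sR y(2\pi/\omega)=p_y(\omega)$, as required.

Finally, Sobolev's inequality gives $|h'|\le C_m\|y\|/\rho$. Hence $f=f_0-h'\ge f_0/2$ for large $\Omega$. This is a density of mean one, since $h(0)=0$ and $\int_0^\infty h=0$. We have $h\in C^{m-1}$, and $(1+t^2)h^{(j)}$ is integrable for $j\le m$ by the Cauchy--Schwarz inequality.
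\end{proof}

\begin{prop}\label{p:sharp}
\begin{enumerate}
\item For each $0<\gamma<1/2$, some smooth non-exponential TTE has $\Delta(c)=O(\exp(-c^{-\gamma}))$ as $c\to0$.
\item For each $k$, some $k$-regular non-exponential TTE has $\Delta(c)=0$ for all sufficiently small $c$.
\end{enumerate}
\end{prop}
\begin{proof}
Both examples have $\mu=1$ and $f\ge ae^{-t}$ for some $a>0$. The penalty is the expectation of a non-negative function of $\cT$, so $\cE_c\ge a\cE_c^0$. Call $(T,\delta)$ \emph{competitive} if $\cE_c(T,\delta)\le\cE_c(\tau,\tau)$. Only such policies matter in the definition of $\Delta$. We have $\cE_c(\tau,\tau)\le c+c/\tau+\tau=O(\sqrt c)$. By \eqref{e:E0}, there is a constant $L$ such that, for small $c$, all competitive policies lie in
\[
Q_c=\{\sqrt c/L\le T\le L\sqrt c,\ \ 0<\delta\le Lc^{1/4}\}.
\]
In this proof we extend $u$ by zero to the negative axis and write $U(\omega)=\int u(t)e^{-i\omega t}\dif t$. Since $U(0)=0$, Poisson summation gives
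\begin{equation}\label{e:pert}
\frac{\cE_c-\cE_c^0}{c+T}=\frac1T\sum_{n\ne0}U(2\pi n/T)e^{2\pi in\delta/T}-\sum_{j\ge1}u(\delta-jT).
\end{equation}

1) Fix $\theta\in(2\gamma,1)$. There are non-zero smooth functions supported in $(1,2)$ whose Fourier transforms are $O(e^{-|\omega|^{\theta'}})$, for any $\theta'<1$ \cite{Ingham}. Take $\theta'>\theta$, and let $u$ be a small multiple of the derivative of such a function. Then $e^{-t}+u$ is a smooth CCDF of mean one with $f\ge e^{-t}/2$, and $U=O(e^{-|\omega|^\theta})$. On $Q_c$ the second sum in \eqref{e:pert} vanishes for small $c$, so $\cE_c-\cE_c^0=O(\exp(-c^{-\gamma}))$. As $\cE^0_c$ is minimal at $(\tau,\tau)$, we have $\Delta(c)\le2\sup_{Q_c}|\cE_c-\cE_c^0|$.

2) Take the TTE of Lemma~\ref{l:build} with $m\ge\max\{k+2,22\}$. Its tail is polynomial, so it is not exponential. The function $U$ and its first two derivatives are $O(|\omega|^{-m})$ at infinity. Hence the first term on the right of \eqref{e:pert}, with its derivatives up to order two, is $O(T^{m-5})$ on $Q_c$. The second sum has at most $\delta/T$ non-zero terms, and $u,u',u''$ are $O(\delta^{m-3})$ on $[0,\delta]$. So that sum and its derivatives up to order two are $O(\delta^m/T^3)$. Therefore $\cE_c-\cE_c^0=O(c^4)$ in $C^2(Q_c)$.

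By \eqref{e:E0}, every competitive policy now lies in a disc of radius $O(c^2)$ about $(\tau,\tau)$. On this disc,
\[
\partial_\delta^2\cE_c=1+o(1),\qquad\partial_T^2\cE_c=(1+o(1))/\tau,\qquad\partial_T\partial_\delta\cE_c=o(1),
\]
so $\cE_c$ is convex there. The best periodic policy is competitive, and its derivative along the diagonal is zero. Its derivative in $\delta$ is also zero, by \eqref{e:first} and the constancy of $\psi$. It therefore minimises $\cE_c$ on the disc, and hence among all $(T,\delta)$.
\end{proof}

\section{Numerical Results}\label{sec:num}
A TTE that is not of convex type loses convexity at some price. TABLE~\ref{tab} shows that this price need not be extreme. Each entry is obtained from the first few terms of \eqref{e:per}.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
TTE & $c$ & $T$ & $\cE_c(T)$\\ \hline\hline
$0.5+{}$Rayleigh with CCDF $e^{-t^2/24}$ & $1/21.7$ & $3,\ 4,\ 5$ & $1.5787,\ 2.0380,\ 2.4930$\\ \hline
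Weibull with CCDF $e^{-t^3}$ & $0.25$ & $0.7,\ 1,\ 1.1$ & $0.7924,\ 0.8173,\ 0.8137$\\ \hline
\end{tabular}
\caption{Two non-convex energy penalties.}\label{tab}
\end{table}

The first row uses the video analytics parameters of \cite{MCG}: mean $4.84$\,s, minimum task time $0.5$\,s and $\beta/\alpha=21.7$. We model the minimum time as a shift. The middle value exceeds the average $2.0359$ of its neighbours, so the penalty is not convex, although this violation lies far from the optimum. In the second row the middle value exceeds both neighbours. Since the penalty diverges at $0$ and at $\infty$, it has at least two local minima.

\section{Conclusion and Future Scope}\label{sec:end}
We asked how much two structural properties of periodic sampling depend on the TTE distribution. Convexity at every price is decided by a moment condition involving the zeta function, whose trivial zeros make the Rayleigh distribution a rigid boundary case. A free offset that is useless at small prices characterises the exponential distribution among smooth TTEs, but not among $k$-regular ones for any finite $k$.

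Two questions remain open. A penalty can be non-convex and still have a single minimum, and we have not determined the largest Weibull shape for which this happens at every price. Also, Proposition~\ref{p:sharp} controls only small prices. We do not know whether a non-exponential $k$-regular TTE can have zero saving at every price.

\end{document}
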